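# Beyond a single invariant subset: minimax rates for nonparametric FAIRM

Claude

*Autonomous unpublished manuscript*

**Abstract.** FAIRM (Li and Zhang, 2024) can be used to find the feature subsets that are invariant across environments and to predict from the best one. When these subsets overlap, they guarantee the invariance of many other predictors, which can be much more accurate. We ask how fast the best of them can be learned by an estimator that is itself invariant. Let $s$ be the largest size of a maximal invariant subset, $t$ the largest overlap of two such subsets, and $N$ the sample size. Under a Lipschitz-type condition, the minimax excess risk is of order $N^{-2/(s+2)}+N^{-1/(t+2)}$ when the subsets form an acyclic family. For an arbitrary family, a linear program attains $N^{-3/(2s+4)}+N^{-1/(t+2)}$ up to logarithms. The exponent $3/(2s+4)$ cannot be improved over families with given $s>t\ge2$. Thus cycles among the invariant subsets can make invariant learning polynomially slower.

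## 1. Introduction

A prediction rule trained in a few hospitals is often deployed in many others. One way to keep it accurate and calibrated is to use only features whose distribution, and whose relation to the outcome, are the same everywhere. FAIRM does this in two stages: it filters the candidate representations for invariance, and then minimizes risk over those that remain.

The union of two invariant subsets need not be invariant. A triage score may be invariant together with either of two laboratory tests, while the dependence between the tests changes from site to site. Selecting one subset then discards a test for every patient. Yet a rule that reads the triage score and then decides which test to use is still invariant. This work studies the statistical cost of using everything that the invariant subsets guarantee.

### 1.1. Problem description

In environment $e\in\mathcal E_{all}$, the features $x^e\in[0,1)^p$ have a density and the response satisfies $|y^e|\le1$. We observe $N\ge2$ independent samples, allocated in any fixed way to at least two training environments.

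A possibly randomized representation $\Phi$ is *invariant* if $\mathbb E[u(\Phi(x^e))]$ and $\mathbb E[y^eu(\Phi(x^e))]$ do not depend on $e$ for any bounded measurable $u$. This is equivalent to the two FAIRM constraints when the heads range over all Lipschitz functions, an extension that Li and Zhang suggest in their Section 6.

Call $S\subseteq[p]$ invariant if $x_S$ is. Subsets of invariant sets are invariant. Let $\mathcal H$ be the family of maximal invariant sets, assume $|\mathcal H|\ge2$, and put
$$s=\max_{S\in\mathcal H}|S|,\qquad t=\max_{S\ne S'\in\mathcal H}|S\cap S'|.$$
We take $\mathcal H$ as the output of the filtration stage. The goal is to compete with the best predictor whose invariance follows from that of $\mathcal H$. As in the minimax analysis of Li and Zhang, the estimator must itself be invariant.

### 1.2. Related works

The closest work is Li and Zhang (2024). For linear prediction from one invariant subset, they state the rate $s_0\log p/N+N^{-1/2}$, where $s_0$ is the sparsity. For conditional invariance in the sense of Peters et al. (2016), Gu et al. (2024) give nonparametric rates for regression on one invariant set. Liu et al. (2021), Kühne et al. (2026) and Zhang et al. (2026) study which invariant set to use. We know of no earlier rates for the class considered here.

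Several of our ingredients are classical. The failure of invariance under unions parallels the non-uniqueness of maximal ancillary statistics (Basu, 1959). The masks of Section 2 are missing-at-random mechanisms (Rubin, 1976), which Oosterhuis et al. (2024) optimize by linear programming for a known finite distribution. The reduction to masks for acyclic families is the dual of the marginal extension theorem of Vorob'ev (1962) and Kellerer (1964).

The exponents $2/(s+2)$ and $1/(t+2)$ are those of Lipschitz regression and classification (Stone, 1982; Yang, 1999). Algorithm 2 uses tensor wavelets as in Neumann (2000). Theorem 4 uses dense local constraints with few global solutions, an idea familiar from Ruzsa and Szemerédi (1978).

### 1.3. Our contributions

We determine the following minimax rates.

| Family $\mathcal H$ | Minimax excess risk | Precision |
|---|---|---|
| Any acyclic family | $N^{-2/(s+2)}+N^{-1/(t+2)}$ | constant factors |
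| Any family with $2s\le3t+2$ | $N^{-1/(t+2)}$ | logarithmic factors |
| Hardest families with $2s>3t+2$, $t\ge2$ | $N^{-3/(2s+4)}$ | arbitrarily small loss in the exponent |

The main new tools are a regularity lemma for all near-optimal invariant predictors and a construction showing that the resulting exponent is sharp. The upper bounds also give multi-calibration in every environment.

### 1.4. Organization and Notation

Section 2 defines the oracle, Section 3 gives the estimators, and Section 4 gives the lower bounds. Section 5 lists what remains open. Proofs are in the Appendix.

Unmarked integrals and norms refer to Lebesgue measure, and identities hold almost everywhere. The operator $E_{i,j}$ averages coordinate $i$ over dyadic intervals of length $2^{-j}$, and $E_{i,-1}=0$. The ANOVA components of $g$ are
$$g^{=U}=\prod_{i\in U}(I-E_{i,0})\prod_{i\notin U}E_{i,0}\,g .$$
The 1-periodic function $\chi$ equals $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. For $S\in\mathcal H$, the density of $x_S^e$ is $f_S$, and $m_S=\mathbb E[y^e\mid x^e_S]$. Neither depends on $e$.

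## 2. The certified oracle and its properties

### 2.1. Certified predictors

A *predictor* is a finite family $k=(k_z)$ of nonnegative functions that sum to one, indexed by values $z\in[-1,1]$. At $x$ it outputs $\hat y=z$ with probability $k_z(x)$. Clipping and rounding preserve invariance, so the restriction to finitely many values does not change the optimal risk.

Let $\mathcal L$ be the space of sums $\sum_{S\in\mathcal H}g_S(x_S)$ with bounded terms.

**Definition 1 (Certified predictor).** A predictor is *certified* if $k_z\in\mathcal L$ for all $z$.

**Proposition 1 (Certification is guaranteed invariance).** *Certified predictors are invariant. Conversely, suppose that some environment has density at least $c>0$ and $|\mathbb E[y\mid x]|\le1-c$. If $k$ is not certified, one can add an environment that leaves $\mathcal H$ unchanged and destroys the invariance of $k$.*

A *mask* is a family of functions $\pi_S(x_S)\ge0$, $S\in\mathcal H$, with $\sum_S\pi_S=1$. Drawing $S$ with probability $\pi_S(x_S)$ and then predicting from $x_S$ gives a certified predictor.

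**Example 1.** Let $\mathcal H=\{\{1,2\},\{1,3\}\}$. In one environment let $x$ be uniform, with $y=\chi(x_2)$ if $x_1<1/2$ and $y=\chi(x_3)$ otherwise. The best prediction from either subset has risk $1/2$, while a mask attains risk zero.

Cycles allow more than masks. If $\mathcal H$ consists of the three pairs in $\{1,2,3\}$, then $\chi(x_1)\{\chi(x_2)+\chi(x_3)\}/2$ is certified, although no pair of features can establish that it equals $1$.

### 2.2. OOD performance of certified predictors

The risk of a certified predictor is $R^e(k)=\mathbb E(y^e)^2-J(k)$, where the *gain*
$$J(k)=\sum_z\mathbb E\big[k_z(x^e)(2zy^e-z^2)\big]$$
does not depend on $e$. Define
$$J^*=\sup_{k\text{ certified}}J(k),\qquad r(k)=J^*-J(k).$$
Then $r(k)$ is the excess risk in every environment.

Suppose that $\mathcal E_{all}$ contains all laws with the given $(f_S,m_S)_{S\in\mathcal H}$, one of which is as in Proposition 1. Then $J^*$ is exactly the gain of full-information FAIRM over unrestricted randomized representations.

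**Proposition 2 (Multi-calibration).** *For every certified $k$ and every $e\in\mathcal E_{all}$,*
$$\mathbb E\big|\mathbb E[y^e\mid\hat y]-\hat y\big|\le\sqrt{r(k)}.$$

## 3. Empirical FAIRM over certified predictors

Call a function *$L$-regular* if its oscillation on every dyadic cube of side $\ell$ is at most $L\ell$. This is the Lipschitz condition for the dyadic metric. It holds for every function that is $L$-Lipschitz in the maximum norm.

**Condition 3.1 (Model assumptions).** For some $L\ge2$ and every $S\in\mathcal H$, the functions $f_S$ and $m_S$ are $L$-regular and $1/L\le f_S\le L$.

No smoothness is assumed for the joint law of all the features.

**Remark 1 (Estimated $\mathcal H$).** If the filtration stage recovers $\mathcal H$ except with probability $\delta$, the expected excess risks below increase by at most $4\delta$. The empirical diversity condition of Li and Zhang gives such a guarantee, and it is needed only for subsets.

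### 3.1. Acyclic families

The family $\mathcal H$ is *acyclic* if it can be ordered so that the intersection of each set with the union of its predecessors lies within a single predecessor.

**Algorithm 1: FAIRM with a learned mask.** Choose dyadic side lengths $h_1\asymp N^{-1/(s+2)}$ and $h_2\asymp\min\{1,(\log|\mathcal H|/N)^{1/(t+2)}\}$. Split the pooled sample in half.

- **Step 1.** Using the first half, let $\hat m_S$ be the average response on each dyadic cube of side $h_1$ in $x_S$, and zero on empty cubes.
- **Step 2.** Among masks constant on cubes of side $h_2$, find $\hat\pi$ maximizing the average of $\sum_S\pi_S(2y\hat m_S-\hat m_S^2)$ over the second half.
- **Step 3.** At a test point, draw $S$ with probability $\hat\pi_S(x_S)$ and output $\hat m_S(x_S)$.

The constraint $\sum_S\pi_S=1$ can be imposed on ANOVA components. Hence, for fixed $s$, Step 2 is a linear program with $O(|\mathcal H|h_2^{-s})$ variables and constraints.

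**Theorem 1 (Generalization bound for acyclic families).** *Assume Condition 3.1 and let $\mathcal H$ be acyclic. The output $\hat k$ of Algorithm 1 is certified, and*
$$\mathbb E\,r(\hat k)\le C\Big\{N^{-2/(s+2)}+\Big(\frac{\log|\mathcal H|}{N}\Big)^{1/(t+2)}\Big\},$$
*where $C$ depends only on $s$ and $L$.*

The first term is the cost of regression and the second is the cost of choosing a subset for each input. The latter depends on the dimension of the overlaps. For a fixed family of disjoint sets it is $N^{-1/2}$, the selection term of Li and Zhang.

### 3.2. General families

For $\mathbf j\in\{0,1,\dots\}^p$, let $D_{\mathbf j}=\prod_i(E_{i,j_i}-E_{i,j_i-1})$ be the tensor Haar projection. We consider only levels $\mathbf j$ whose support lies in some $S\in\mathcal H$. Write $|\mathbf j|=\sum_ij_i$, and let $j_{(1)}\ge j_{(2)}\ge\cdots$ be the ordered entries.

Put $P_{\mathbf j}=D_{\mathbf j}f_S$ and $Q_{\mathbf j}=D_{\mathbf j}(m_Sf_S)$. These do not depend on the choice of $S$. With $F_1=\sum_zzk_z$ and $F_2=\sum_zz^2k_z$, Parseval's identity gives, for certified $k$,
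$$J(k)=\sum_{\mathbf j}\big\{2\langle D_{\mathbf j}F_1,Q_{\mathbf j}\rangle-\langle D_{\mathbf j}F_2,P_{\mathbf j}\rangle\big\}.\tag{1}$$

**Algorithm 2: FAIRM for an arbitrary family.**

- **Step 1.** If $2^{|\mathbf j|+2j_{(1)}}\le N$, obtain $\hat P_{\mathbf j}$ and $\hat Q_{\mathbf j}$ by applying $D_{\mathbf j}$ to $N^{-1}\sum_i\delta_{x_i}$ and $N^{-1}\sum_iy_i\delta_{x_i}$. Otherwise set both to zero.
- **Step 2.** Substitute these estimates in (1) to obtain $\hat J$. Maximize $\hat J$ over certified predictors that take values in $N^{-1}\mathbb Z\cap[-1,1]$ and are constant on dyadic cubes of side $\asymp1/N$.

Step 2 is a linear program of size $N^{O(p)}$. A direct uniform deviation bound gives only the exponent $1/(s+2)$. The improvement comes from the following lemma.

**Lemma 1 (Regularity of near-optimal predictors).** *Assume Condition 3.1. For every certified $k$ and every level $\mathbf j$,*
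$$\|D_{\mathbf j}F_1\|_1+\|D_{\mathbf j}F_2\|_1\le C\sqrt{r(k)+2^{-j_{(t+1)}}},$$
*where $C$ depends only on $\mathcal H$ and $L$.*

Any $t+1$ features lie in at most one $S\in\mathcal H$. If a predictor oscillates jointly in those features, smoothing it frees probability mass that can be reassigned to $m_S$. A near-optimal predictor cannot gain much from this operation, so it cannot oscillate much.

**Theorem 2 (Generalization bound for all families).** *Assume Condition 3.1. The output $\hat k$ of Algorithm 2 is certified, and*
$$\mathbb E\,r(\hat k)\le C(\log N)^{s+1}\big\{N^{-3/(2s+4)}+N^{-1/(t+2)}\big\},$$
*where $C$ depends only on $\mathcal H$ and $L$.*

By Proposition 2, the square roots of the bounds in Theorems 1 and 2 control the expected multi-calibration error over all environments.

## 4. Minimax lower bounds

Let $\Xi(\mathcal H,L)$ consist of the collections $\{P^e\}$ that have maximal invariant sets $\mathcal H$ and satisfy Condition 3.1. Define
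$$\mathfrak M_N(\mathcal H)=\inf_{\hat k\text{ certified}}\ \sup_{\Xi(\mathcal H,L)}\mathbb E\,r(\hat k),$$
where the estimator may use $\mathcal H$.

**Theorem 3 (Lower bound for every family).** *There is $c>0$, depending only on $s$, such that*
$$\mathfrak M_N(\mathcal H)\ge c\big\{N^{-2/(s+2)}+N^{-1/(t+2)}\big\}.$$

Thus Algorithm 1 is rate optimal for each acyclic family, and Algorithm 2 is optimal up to logarithms whenever $2s\le3t+2$. The next theorem shows that the remaining gap reflects a real effect of cycles.

**Theorem 4 (The cost of cycles).** *Fix $s>t\ge2$ and $\eta>0$. There is a family $\mathcal H$ with parameters $s$ and $t$, not depending on $N$, such that for all large $N$,*
$$\mathfrak M_N(\mathcal H)\ge N^{-3/(2s+4)-\eta}.$$

For example, when $(s,t)=(6,2)$, every acyclic family has exponent $1/4$, whereas the infimum of the exponents over all families is $3/16$.

In the construction, many small invariant sets jointly check whether two large sets fall in the same cube of side $h$. This allows a certified predictor to make a separate binary decision in each cube. Regularity permits a reward of order $h$ for using the small sets, which compensates for underusing a regression signal of size $\sqrt h$. A perturbation of size $h$ then changes the value of each decision by about $\sqrt h\cdot h$. Such perturbations are undetectable when $h\approx N^{-1/(s+2)}$.

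## 5. Discussion

The cost of learning the best certified predictor depends on the sizes of the invariant sets, on their overlaps, and on whether they form cycles. Three questions remain open.

First, when $2s>3t+2$, we determine the worst exponent for $t\ge2$, but not the exponent of each cyclic family or the worst exponent for $t=1$. Second, our lower bounds use dyadic step functions. The upper bounds cover ordinary Lipschitz functions, but we have not shown that $3/(2s+4)$ is sharp for that smaller class. Third, Algorithm 2 runs in polynomial time only for fixed $p$.

## Appendix: Proofs

### A.1. Proofs of Propositions 1 and 2

If $k_z\in\mathcal L$, then $\mathbb E\,k_z(x^e)$ and $\mathbb E[y^ek_z(x^e)]$ are sums of terms that each involve one invariant set. Hence $k$ is invariant.

Suppose $k_z\notin\mathcal L$. Let $\psi$ be the sum of the components $k_z^{=U}$ over the sets $U$ contained in no member of $\mathcal H$. It is bounded, nonzero and orthogonal to $\mathcal L$. Let $f$ and $m$ be the density and regression function of the given environment. For small $\eta>0$, the function $f+\eta\psi$ is a density exceeding $|m|f$. Give it a response in $\{\pm1\}$ with conditional mean $mf/(f+\eta\psi)$. This environment has the same $(f_S,m_S)$, but the probability of the output $z$ changes by $\eta\|\psi\|_2^2$.

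For Proposition 2, replace each output $z$ by $\mathbb E[y\mid\hat y=z]$. The new predictor is certified, and its gain is larger by $\mathbb E(\mathbb E[y\mid\hat y]-\hat y)^2$. This increase is at most $r(k)$, and Cauchy–Schwarz completes the proof. ∎

### A.2. Proof of Theorem 1

We may assume $\log|\mathcal H|\le N$, since $r\le4$.

*Reduction to masks.* Every nonnegative $g=\sum_Sg_S\in\mathcal L$ has a decomposition with nonnegative terms. Indeed, let $S$ be last in the ordering, let $I$ be the coordinates belonging only to $S$, and put $\underline g=\operatorname{ess\,inf}_{x_I}g_S$. Then $g_S-\underline g\ge0$. The remainder is $\operatorname{ess\,inf}_{x_I}g\ge0$. It is a sum over the earlier sets, because $\underline g$ depends only on coordinates in one of them. Now use induction.

Write $k_z=\sum_Sk_{z,S}$ in this way. Then $\pi_S=\sum_zk_{z,S}$ is a mask. Since $2zm_S-z^2\le m_S^2$,
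$$J^*\le\sup_\pi\sum_S\int\pi_Sm_S^2f_S.\tag{2}$$

*Approximation.* Put $\ell_S=2y\hat m_S-\hat m_S^2$, so that $|\ell_S|\le3$. Conditionally on the first half, let $G(\pi)=\sum_S\mathbb E[\pi_S\ell_S]$, and let $\hat G$ be its empirical version on the second half. Then $J(\hat k)=G(\hat\pi)$.

On a cube containing $n\ge1$ observations, $\hat m_S$ has conditional bias at most $Lh_1$ and conditional variance at most $1/n$. On an empty cube its error is at most one. The count is binomial with success probability at least $h_1^s/L$. Hence, pointwise,
$$\mathbb E(\hat m_S-m_S)^2\le C\{h_1^2+(Nh_1^s)^{-1}\}\le Ch_1^2.$$

Fix a mask $\pi$, and let $\bar\pi$ be its average over cubes of side $h_2$. This is a feasible mask. Averaging is self-adjoint, $m_S^2f_S$ is $C$-regular, and $\sum_S\int\pi_S=1$. Therefore
$$\mathbb E\,G(\bar\pi)=\sum_S\int\bar\pi_S\{m_S^2-\mathbb E(\hat m_S-m_S)^2\}f_S\ge\sum_S\int\pi_Sm_S^2f_S-C(h_2+h_1^2).\tag{3}$$

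*Uniform deviation.* For $T\subseteq S$, define $\xi_{S,T}$ on each cube $B\subseteq[0,1)^T$ of side $h_2$ to be $|B|^{-1}(\hat{\mathbb E}-\mathbb E)[\ell_S\mathbf 1\{x_T\in B\}]$. For feasible masks,
$$(\hat G-G)(\pi)=\sum_S\int\pi_S\,\xi_{S,S}.$$
If $U\subseteq S$ and $|U|>t$, no other member of $\mathcal H$ contains $U$. Taking the $U$-component of $\sum_{S'}\pi_{S'}=1$ gives $\pi_S^{=U}=0$. We may thus replace $\xi_{S,S}$ by the sum of its ANOVA components of order at most $t$. That sum is a signed sum of at most $3^s$ functions $\xi_{S,T}$ with $|T|\le t$. As the $\pi_S(x)$ are probabilities,
$$\sup_\pi|(\hat G-G)(\pi)|\le3^s\int\max_{S,\,|T|\le t}|\xi_{S,T}(x)|\,dx.$$

Each $\xi_{S,T}(x)$ is a centered average of independent variables whose sizes and variances are at most $Ch_2^{-t}$. By Bernstein's inequality, the expected maximum is at most
$$C\sqrt{\frac{\log|\mathcal H|}{Nh_2^t}}+C\frac{\log|\mathcal H|}{Nh_2^t}\le Ch_2.$$
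Finally, $G(\hat\pi)\ge G(\bar\pi)-2\sup|\hat G-G|$. Combine this with (2) and (3). ∎

### A.3. Proofs of Lemma 1 and Theorem 2

Let $A$ average all coordinates over dyadic cubes of side $\ell$. If $k$ is certified, so is $Ak=(Ak_z)$, and
$$|J(Ak)-J(k)|\le C\ell.\tag{4}$$
To see this, expand $F_1,F_2\in\mathcal L$ into ANOVA components. Each is bounded by $2^s$ and depends on a single $x_S$. Then move $A$ onto the regular functions $m_Sf_S$ and $f_S$.

*Proof of Lemma 1.* The claim is trivial if $j_{(t+1)}=0$. Otherwise, let $U$ index the $t+1$ largest entries of $\mathbf j$, and let $S$ be the unique member of $\mathcal H$ containing $U$. Put
$$j=j_{(t+1)}-1,\qquad\ell=2^{-j},\qquad\Delta=\prod_{i\in U}(I-E_{i,j}).$$
The operator $\Delta$ annihilates functions of $x_{S'}$ for $S'\ne S$, so $\Delta k_z$ depends only on $x_S$. Let $b_z=2^{-t-1}A|\Delta k_z|$. Expanding the product and using $k_z\ge0$ gives $0\le b_z\le Ak_z$.

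Let $\tilde m$ be the conditional mean of $y$ given the cube of side $\ell$ containing $x_S$. Consider the predictor that outputs $z$ with probability $Ak_z-b_z$, and outputs $\tilde m(x_S)$ with probability $\sum_zb_z$. It is certified. Since $b_z$ is constant on these cubes, its gain is
$$J(Ak)+\sum_z\int b_z(z-\tilde m)^2f_S.$$
This is at most $J^*$. By (4) and $f_S\ge1/L$,
$$\sum_z\int|\Delta k_z|(z-\tilde m)^2\le C\{r(k)+\ell\}.$$

Since $\sum_z\Delta k_z=0$, we have $|\Delta F_1|+|\Delta F_2|\le3\sum_z|z-\tilde m||\Delta k_z|$. Also $\sum_z\int|\Delta k_z|\le2^{t+1}$. Cauchy–Schwarz gives
$$\|\Delta F_1\|_1+\|\Delta F_2\|_1\le C\sqrt{r(k)+\ell}.$$
The lemma follows because $D_{\mathbf j}=D_{\mathbf j}\Delta$ and $D_{\mathbf j}$ has norm at most $2^s$ on $L^1$. ∎

*Proof of Theorem 2.* Put
$$\delta_{\mathbf j}=\min\{2^{-j_{(1)}},(2^{|\mathbf j|}/N)^{1/2}\},\qquad\ell_{\mathbf j}=2^{-j_{(t+1)}},\qquad\gamma=\min\Big\{\frac1{t+2},\frac3{2s+4}\Big\}.$$
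Regularity gives $\|P_{\mathbf j}\|_\infty+\|Q_{\mathbf j}\|_\infty\le C2^{-j_{(1)}}$, which controls the discarded levels. At a retained level, each estimate is a signed sum of at most $2^s$ histograms with cell volumes at least $2^{-|\mathbf j|}$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
$$\|\hat P_{\mathbf j}-P_{\mathbf j}\|_\infty+\|\hat Q_{\mathbf j}-Q_{\mathbf j}\|_\infty\le C\delta_{\mathbf j}\log N\quad\text{for all }\mathbf j.$$
On this event, (1) and Lemma 1 give, for all certified $k$,
$$|\hat J(k)-J(k)|\le C\log N\sum_{\mathbf j}\delta_{\mathbf j}\big\{\sqrt{r(k)}+\sqrt{\ell_{\mathbf j}}\big\}.$$

Drop the subscript $\mathbf j$. We have $\delta\le2^{-j_{(1)}}\le\ell\le1$ and $|\mathbf j|\le tj_{(1)}+(s-t)j_{(t+1)}$. Therefore $\delta^{t+2}\ell^{s-t}\le1/N$. It follows that $\delta\le N^{-1/(s+2)}$ and
$$\delta\sqrt\ell=(\delta/\ell)\,\ell^{3/2}\le\{(\delta/\ell)^{t+2}\ell^{s+2}\}^\gamma\le N^{-\gamma}.$$
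There are $O(\log^sN)$ levels with $2^{j_{(1)}}\le N$, and the remaining $\delta_{\mathbf j}$ sum to $O(N^{-1}\log^sN)$. Hence
$$|\hat J(k)-J(k)|\le C(\log N)^{s+1}\big\{N^{-1/(s+2)}\sqrt{r(k)}+N^{-\gamma}\big\}.\tag{5}$$

By rounding and (4), some feasible $k^\circ$ has $r(k^\circ)\le C/N$. Apply (5) to $k^\circ$ and $\hat k$, and use $\hat J(\hat k)\ge\hat J(k^\circ)$. Solving the resulting quadratic inequality gives
$$r(\hat k)\le C(\log N)^{2s+2}N^{-2/(s+2)}+C(\log N)^{s+1}N^{-\gamma}.$$
The second term dominates because $\gamma<2/(s+2)$. The exceptional event contributes at most $4/N$. ∎

### A.4. Proof of Theorem 3

All the lower bounds use the same scheme. The response takes values $\pm1$, and environment $e$ has joint density
$$\tfrac12\{1+\psi_e(x)+y\,m(x)\},\qquad\psi_e=\pm2^{-p-2}\sum_U\prod_{i\in U}\chi(x_i),\qquad|m|\le\tfrac12.$$
Here $U$ ranges over the sets contained in no member of $\mathcal H$, and both signs occur in training. The maximal invariant sets are exactly $\mathcal H$, and every other subset outside them already varies in training. Moreover, $f_S=1$ and $m_S$ is a marginal of $m$.

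Condition 3.1 therefore holds if $m$ is 2-regular. We check this using one fact: a function bounded by $B$ and constant on cubes of side $\ell$ is $B/\ell$-regular.

Take
$$m_\vartheta(x)=m_0(x)+h\,\vartheta_{\omega(x)}\,b(x),\qquad\vartheta\in[-1,1]^n,$$
where $|b|\le1$ and the label $\omega(x)$ is a function of one invariant set, uniform on $n$ values. The gain
$$J_\vartheta(k)=\sum_z\int k_z(2zm_\vartheta-z^2)$$
is affine in $\vartheta$. Let $J^*(\vartheta)$ be its supremum over certified $k$. Draw $\theta$ uniformly from $\{\pm1\}^n$, and let $\bar\theta$ be its posterior mean.

**Lemma 2.** *We have $\mathfrak M_N(\mathcal H)\ge\mathbb EJ^*(\theta)-\mathbb EJ^*(\bar\theta)$. If $\beta=Nh^2/n\le1$, then, for an absolute constant $C$,*
$$\mathbb E|\bar\theta_\omega|\le C\sqrt\beta,\qquad\mathbb E\|\bar\theta\|_\infty\le C\big\{\sqrt{\beta\log(2n)}+h\log(2n)\big\}.$$

*Proof.* Since the gain is affine, $\mathbb EJ_\theta(\hat k)=\mathbb EJ_{\bar\theta}(\hat k)\le\mathbb EJ^*(\bar\theta)$.

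The likelihood factorizes over labels. Hence $\bar\theta_\omega=\tanh(\Lambda_\omega/2)$, where $\Lambda_\omega$ is the log-likelihood ratio for that sign. Given $\theta$, it is a sum of $N$ independent terms, each bounded by $8h$ and nonzero with probability at most $1/n$. Up to sign, the mean of each term is a Kullback–Leibler divergence, which the chi-square bound shows to be at most $Ch^2/n$. The second moment gives the first estimate, and Bernstein's inequality gives the second. ∎

*The regression term.* Take $S\in\mathcal H$ of size $s$. Let $\omega$ be the cube of side $h$ containing $x_S$, and set $m_0=0$, $b=1$. The predictor $m_\vartheta$ is certified and optimal, so $J^*(\vartheta)=h^2n^{-1}\sum_\omega\vartheta_\omega^2$. Choose a dyadic $h\asymp N^{-1/(s+2)}$ small enough that $\mathbb E|\bar\theta_\omega|\le1/4$. Lemma 2 gives $\mathfrak M_N\ge3h^2/4$.

*The selection term.* Take distinct $S,S'\in\mathcal H$ whose intersection $T$ has size $t$. Put
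$$\chi_1=\prod_{i\in S}\chi(x_i),\qquad\chi_2=\prod_{i\in S'}\chi(2x_i),\qquad m_0=\frac{\chi_1+\chi_2}8,\qquad b=\chi_1.$$
For dyadic $h\le1/8$, let $\omega$ list the binary digits $3,\dots,\log_2(1/h)$ of the coordinates in $T$. Then $n=(4h)^{-t}$.

Any function of $\omega$ multiplied by $\chi_1\chi_2$ integrates to zero in each coordinate of $S\cup S'$. It is therefore orthogonal to $\mathcal L$. So the average of $k_z$ given $(\omega,\chi_1,\chi_2)$ has the form $c_0+c_1\chi_1+c_2\chi_2$, and nonnegativity gives $|c_1|+|c_2|\le c_0$.

Put $B_\omega=1/8+h\max(\vartheta_\omega,0)$. Given $\omega$, the output $z$ contributes at most $c_0(2|z|B_\omega-z^2)\le c_0B_\omega^2$ to the gain. The coefficients $c_0$ sum to one over $z$. The mask that chooses $S$ when $\vartheta_\omega>0$, and $S'$ otherwise, attains this bound. Thus $J^*(\vartheta)=n^{-1}\sum_\omega B_\omega^2$, and
$$\mathfrak M_N\ge(h/4+h^2)\big(1/2-\max_\omega\mathbb E|\bar\theta_\omega|\big).$$
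Choosing $h\asymp N^{-1/(t+2)}$ small enough completes the proof. ∎

### A.5. Proof of Theorem 4

**Step 1: The family.** Fix an integer $D\ge3$, and put $d=s-1\ge2$ and $K=dD$. Start with features $x_0$, $x_i$, $x_i'$ and $u_{il}$, for $i\le d$ and $l\le D$. Call the $2K$ pairs $\{x_i,u_{il}\}$ and $\{x_i',u_{il}\}$ *links*, and add one feature $w_\alpha$ for each link $\alpha$. Let $\mathcal H$ consist of
$$\{x_0,x_1,\dots,x_d\},\qquad\{x_0,x_1',\dots,x_d'\},\qquad\alpha\cup\{x_0\},\qquad\alpha\cup\{w_\alpha\},$$
where $\alpha$ ranges over the links. This family has parameters $(s,2)$.

If $t>2$, add two sets of size $t+1$ on $t+2$ new features. The function $m$ will not involve these features, so averaging over them reduces every gain calculation to the case $t=2$.

Let $q$ be a large power of two, and put $h=q^{-D}$ and $\epsilon=\sqrt h/q^2$. Write $x_i^{(1)},\dots,x_i^{(D)}\in\mathbb Z_q$ for the leading base-$q$ digits of $x_i$. Define
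$$a_{il}=x_i^{(l)}-x_i^{(l+1)}\quad(l<D),\qquad a_{iD}=x_i^{(D)},\qquad\sigma=\sum_{i,l}a_{il}=\sum_ix_i^{(1)}.$$
The array $a$ labels cubes of side $h$ bijectively, whereas $\sigma$ is constant on cubes of side $1/q$. Define $a'$ and $\sigma'$ likewise, and identify $u_{il}$ with its leading digit.

The link $\{x_i,u_{il}\}$ is *broken* if $a_{il}\ne u_{il}$, and similarly for primed links. Let $v_\alpha$ indicate that $\alpha$ is broken, and put $v=\sum_\alpha v_\alpha$. Then $v\ge1$ whenever $a\ne a'$.

Draw $j$ uniformly from $\mathbb Z_q\setminus\{0\}$. Set $\sigma_-=2$ if $j\in\{1,2\}$ and $\sigma_-=0$ otherwise, and set $\sigma_+=\sigma_-+j$. These variables have disjoint supports, and neither takes the value 1. Let $\kappa_\pm$ be their densities with respect to the uniform law, and put $\Gamma=\kappa_+-\kappa_-$. Under the uniform law, $\Gamma$ has mean zero and $|\Gamma|$ has mean 2. Also $|\Gamma|\le q$ and $\Gamma(1)=0$. Define
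$$g=\epsilon\{\Gamma(\sigma)-\Gamma(\sigma')\},\qquad\zeta=\frac{\epsilon}{K(1-1/q)}.$$

**Step 2: A dual inequality.** Let $\mathsf U$ be the uniform law of $(a,u,a')$, and let $\mu$ be the uniform law on $\{a=u=a'\}$. Put
$$\lambda=\zeta^2\mathsf U+3q^2\epsilon^2\mu.$$
Suppose $k\ge0$ is a nonzero sum of a function of $a$, a function of $a'$, and functions of single links. We claim that
$$\frac{\big(\int kg\,d\mathsf U\big)^2}{\int k\,d\mathsf U}\le\int k\,d\lambda.\tag{6}$$

Define a law $\tau$ as follows. Draw $j$ as above, and draw $a$ uniformly subject to $\sigma=\sigma_-$. Obtain $a'$ by adding $j$ to one uniformly chosen entry of $a$. Let $u$ equal $a$ or $a'$ with equal probabilities. Consider
$$\nu=2\epsilon\tau+\{\zeta+q\epsilon-\epsilon|\Gamma(\sigma)|\}\mu,\qquad\nu'=(\zeta-g)\mathsf U+q\epsilon\mu.$$
The measure $\nu$ is nonnegative. We check that $\nu$ and $\nu'$ have the same relevant marginals.

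- On $a$, both have density $\zeta+q\epsilon-\epsilon\Gamma(\sigma)$.
- On $a'$, both have density $\zeta+q\epsilon+\epsilon\Gamma(\sigma')$.
- A link involves one row of $a$ or $a'$. Since $d\ge2$, conditioning on the total sum leaves that row uniform. So both link marginals are combinations of the uniform laws on broken and on intact configurations. Their total masses agree. Their broken masses are $2\epsilon/(2K)$ and $\zeta(1-1/q)$, which also agree.

Hence $\int k\,d\nu'=\int k\,d\nu\ge0$. Exchanging the primed and unprimed variables gives the same inequality with $-g$ in place of $g$. Thus
$$\Big|\int kg\,d\mathsf U\Big|\le\zeta\int k\,d\mathsf U+q\epsilon\int k\,d\mu.$$
Let $\rho=|\int kg\,d\mathsf U|/\int k\,d\mathsf U$. Since $\rho\le2q\epsilon$ and $\zeta\le\epsilon$, we have $\rho^2\le\zeta^2+3q\epsilon\max(\rho-\zeta,0)$. This proves (6).

**Step 3: The distributions.** The marginal density of $\lambda$ on link $\alpha$ is
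$$\lambda_\alpha=\zeta^2+3q^3\epsilon^2(1-v_\alpha)\le4h/q.$$
With $c=1/(20K)$, set
$$m_0=c\chi(x_0)+\sum_\alpha\sqrt{c^2+\lambda_\alpha}\,\chi(w_\alpha)+g,\qquad b=\mathbf 1\{\sigma=1\}.$$
Let $\tilde x_0$ list the binary digits $2,\dots,\log_2(1/h)$ of $x_0$, and take $\omega=(\tilde x_0,a)$. Then $n=h^{-s}/2$.

As $q\to\infty$, we have $\sqrt{c^2+\lambda_\alpha}-c=o(h)$, and $g$ is $2\sqrt h$-regular. So, for large $q$, every $m_\vartheta$ is 2-regular and bounded by $1/2$. Put
$$J_0=c^2+\zeta^2+3q^2\epsilon^2,$$
which is $c^2$ plus the total mass of $\lambda$.

**Step 4: An upper bound on the oracle gain.** We show that
$$J^*(\vartheta)\le J_0+5q\epsilon h\|\vartheta\|_\infty.\tag{7}$$
Write $\delta=m_\vartheta-m_0$ and $\delta_0=h\|\vartheta\|_\infty$. Let $k$ be certified. Averaging over the digits that $m_\vartheta$ does not use preserves both certification and gain, so all variables may be taken to be finite.

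Each $w_\alpha$ belongs to only one member of $\mathcal H$. Subtracting minima over these variables, as in A.2, gives
$$k_z=k_z^0+\sum_\alpha k_z^\alpha$$
with nonnegative terms. Here $k_z^\alpha$ depends only on $\alpha\cup\{w_\alpha\}$, and $k_z^0\in\mathcal L$ involves no $w_\alpha$. Put $\pi_\alpha=\sum_zk_z^\alpha$ and $W=\sum_zk_z^0$. The identity $W+\sum_\alpha\pi_\alpha=1$ shows that $\pi_\alpha$ does not depend on $w_\alpha$ and that $W$ does not depend on $x_0$.

The marginal of $m_\vartheta$ on $\alpha\cup\{w_\alpha\}$ is $\sqrt{c^2+\lambda_\alpha}\,\chi(w_\alpha)$ plus a function of the link bounded by $\delta_0$. Hence the terms $k_z^\alpha$ contribute at most
$$(c^2+\delta_0^2)\int\pi_\alpha\,d\mathsf U+\int\pi_\alpha\,d\lambda.$$

Now fix $x_0$ and $z$, and omit terms for which $k_z^0$ vanishes. Maximizing over the output value, the contribution of $k_z^0$ is at most
$$\frac{\big(\int k_z^0\{c\chi(x_0)+g+\delta\}\,d\mathsf U\big)^2}{\int k_z^0\,d\mathsf U}.$$
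By (6) and $|g|\le2q\epsilon$, this is at most
$$(c^2+4q\epsilon\delta_0+\delta_0^2)\int k_z^0\,d\mathsf U+\int k_z^0\,d\lambda+2c\chi(x_0)\int k_z^0(g+\delta)\,d\mathsf U.$$
Sum over $z$ and average over $x_0$. The last term vanishes, because $W$, $g$ and $\delta$ do not depend on the first binary digit of $x_0$. Adding all the contributions and using $\delta_0\le h\le q\epsilon$ gives (7).

**Step 5: A predictor that knows $\theta$.** Define
$$\phi(a)=\operatorname{sign}\Gamma(\sigma)+\theta_{(\tilde x_0,a)}\mathbf 1\{\sigma=1\},\qquad k_\pm=\frac1{4K}\Big\{v\pm\frac{\phi(a)-\phi(a')}2\Big\},$$
with $\operatorname{sign}0=0$. Since $|\phi|\le1$, and $v\ge1$ unless $a=a'$, both $k_\pm$ are nonnegative.

Output $c\chi(x_0)\pm\zeta$ with probability $k_\pm$. For each link, output $\sqrt{c^2+\lambda_\alpha}\,\chi(w_\alpha)$ with probability $(1-v_\alpha)/(2K)$. These probabilities sum to one. The predictor is certified because $x_0$ belongs to both large sets and to every $\alpha\cup\{x_0\}$.

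We have $\int(k_++k_-)=1-1/q$ and $\int(k_+-k_-)g=\epsilon/K=\zeta(1-1/q)$. The gain under $m_0$ is therefore
$$(1-1/q)(c^2+\zeta^2)+q^{-1}(c^2+\zeta^2+3q^3\epsilon^2)=J_0.$$
Replacing $m_0$ by $m_\theta$ adds
$$\frac{\zeta h}{2K}\int\theta_{(\tilde x_0,a)}\mathbf 1\{\sigma=1\}\{\phi(a)-\phi(a')\}.$$
The prior mean of this integral is the uniform probability of $\{\sigma=1,\ a\ne a'\}$, which is at least $1/(2q)$. Hence
$$\mathbb EJ^*(\theta)\ge J_0+\frac{\epsilon h}{4K^2q}.\tag{8}$$

**Step 6: Conclusion.** Let $q$ be the smallest power of two with $q^{D(s+2)-6}\ge N$. Then $\beta=2Nh^{s+2}\le2q^{-6}$ and $h\le q^{-3}$, so Lemma 2 gives $\mathbb E\|\bar\theta\|_\infty=o(q^{-2})$. By (7), (8) and Lemma 2, for large $N$,
$$\mathfrak M_N(\mathcal H)\ge\frac{\epsilon h}{8K^2q}=\frac{q^{-3D/2-3}}{8K^2}\asymp N^{-\frac{3D/2+3}{D(s+2)-6}}.$$
The exponent tends to $3/(2s+4)$ as $D\to\infty$. Choose $D$ so that it is less than $3/(2s+4)+\eta$. ∎
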